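# A sharp level-repulsion threshold for the recurrence time of random unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the spectrum of an $N\times N$ unitary matrix $U$ follow the circular $\beta$-ensemble with $\beta=\beta_N\ge0$, and fix $0<\epsilon<\frac12$. We study the first time at which all eigenvalues of $U^t$ are back in the arc $[e^{-i\pi\epsilon},e^{i\pi\epsilon}]$. For $\beta=0$ and $\beta=2$, Marchal conjectured a standard exponential limit law, on the scale $\epsilon^{-N}$ for integer $t$ and $4\epsilon^{1-N}/N$ for real $t$. We prove that this law holds, with the same constants, if and only if $\limsup\beta_N/(\ln N)^2\le 8/(\pi\epsilon)^2$. We also find the limit law whenever $\beta_N/(\ln N)^2$ has a larger limit. The first return then occurs with positive probability at a bounded multiple of $N$, selected by the Diophantine properties of $\arg\det U$. Otherwise it still follows the exponential law.

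## 1. Overview of the article and main results

Marchal [M] conjectured that the first strong return time has the same limit law for Haar unitary matrices and for independent eigenvalues. We determine how far this insensitivity to level repulsion extends among circular $\beta$-ensembles. Throughout, $0<\epsilon<\frac12$ is fixed and $N\to\infty$.

- For $0\le\beta\le(8+o(1))(\ln N)^2/(\pi\epsilon)^2$, the conjectured law holds in both discrete and continuous time. The constant $8$ cannot be increased (Corollary 2.2).
- Theorem 2.1 gives the limit law whenever $\beta/(\ln N)^2$ converges in $[0,\infty]$. The return time is either of order $N$ or of the conjectured exponential order. No intermediate scale appears.
- For $\ln N\ll\beta\ll(\ln N)^2$, the weak and real-part returns of [M] occur by time $O(N)$, although the strong return time is exponentially large (Proposition 7.1).

Section 2 contains the definitions and the statements, and Section 3 the basic tools. Sections 4, 5 and 6 treat three ranges of times by three different methods. Section 7 combines them. Technical estimates are proved in two appendices.

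## 2. Level repulsion and first return times

### 2.1 Recurrence times and earlier work

The question in [M] comes from quantum measurement. The authors of [ABN] estimated a recurrence time for independent energy levels. They expected random matrix correlations to shorten it while leaving it inaccessible. Conjectures 8.1 and 8.2 of [M], supported by simulations, give a precise prediction for strong returns. They correspond to the cases $\beta=0$ and $\beta=2$ below.

The long-time mean frequency of recurrences is classical [HMW], but it does not control the first recurrence. For the first recurrence, Kotowski and Oszmaniec [KO] and Gupta and Short [GS] prove deterministic upper bounds, exponential in the dimension. The paper [KO] also proves an exponential lower bound for the recurrence of a state when the levels are independent and uniform.

At large $\beta$ the spectrum is close to a regular polygon. Trunin and Huse [TH] found, in a Gaussian approximation, peaks of $\mathbb E|\mathrm{Tr}\,U^t|^2$ at $t=kN$ of relative height $N^{-4k^2/\beta}$. These peaks become macroscopic at $\beta\asymp\ln N$. A strong return depends on the most displaced eigenvalue, and its threshold lies at $\beta\asymp(\ln N)^2$ instead. For fixed $\beta$ the extreme displacements are known precisely [CMN, L]. We need them for $\beta\to\infty$ and on mesoscopic arcs, and we prove the required estimates here.

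### 2.2 Definitions and statement of the transition

Write the eigenvalues as $e^{2\pi ix_j}$ with $x_j\in[-\frac12,\frac12)$. Their joint density is
$$p(x)=\frac{\Gamma(1+\beta/2)^N}{\Gamma(1+\beta N/2)}\prod_{j<k}\left|e^{2\pi ix_j}-e^{2\pi ix_k}\right|^\beta .$$
As in [M], $U^t$ has eigenvalues $e^{2\pi itx_j}$ for real $t$. Let $\|\cdot\|$ be the distance to the nearest integer. We call $t$ a (strong) **return** if $\|tx_j\|\le\epsilon/2$ for all $j$.

Let $\tau_N$ be the first real return $t\ge1$, and $n_N$ the first integer return $t\ge 1$. The time $\tau_N$ agrees with the one in [M] unless $t=1$ is a return, an event whose probability tends to $0$ by Lemma 3.2(ii).

Set $\ell=\ln N$ and
$$\kappa_N=\frac{\ell}{\pi}\sqrt{\frac8\beta},\qquad Y=\frac{N-1}2+\sum_jx_j\pmod 1 .$$
Thus $e^{2\pi iY}=(-1)^{N-1}\det U$, and $Y$ is uniform on $\mathbb R/\mathbb Z$ by rotation invariance. For $\kappa\in[0,\infty]$ define
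$$K_\kappa=\min\{k\ge1:\ 2\|kY\|+k\kappa\le\epsilon\},\qquad q(\kappa)=\mathbb P(K_\kappa=\infty),$$
with $\min\emptyset=\infty$. The law of $K_\kappa$ does not depend on $N$. We write "w.h.p." for "with probability tending to $1$".

**Theorem 2.1.** *Fix $0<\epsilon<\frac12$. Let $\beta_N\ge0$ satisfy $\kappa_N\to\kappa\in[0,\infty]$, and put $K=K_\kappa$.*

*(a) W.h.p., if $K<\infty$ then $n_N=KN$ and $KN-1<\tau_N\le KN$.*

*(b) For every $y>0$,*
$$\mathbb P\left(K=\infty,\ \epsilon^Nn_N>y\right)\to q(\kappa)e^{-y},\qquad \mathbb P\left(K=\infty,\ \tfrac N4\epsilon^{N-1}\tau_N>y\right)\to q(\kappa)e^{-y}.$$

**Corollary 2.2.** *Fix $0<\epsilon<\frac12$.*

*(i) For any sequence $\beta_N\ge0$, each of $\epsilon^Nn_N$ and $\frac N4\epsilon^{N-1}\tau_N$ converges in law to a standard exponential variable if and only if*
$$\limsup_{N\to\infty}\frac{\beta_N}{(\ln N)^2}\le\frac{8}{\pi^2\epsilon^2}.$$

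*(ii) If $\kappa_N\to\kappa\ge\epsilon^2/2$, then $\mathbb P(n_N=kN)\to\varphi(k)(\epsilon/k-\kappa)_+$ for each $k\ge1$, where $\varphi$ is Euler's function.*

*(iii) We have $q(\kappa)=0$ for $\kappa\le\epsilon^2/4$. If $2/\epsilon$ is an integer, then $q(\kappa)>0$ for all $\kappa>\epsilon^2/4$.*

For fixed $N$, the law of the spectrum is continuous in $\beta$ for the total variation distance. We may therefore assume $\beta>0$ in the proofs. Constants $C$ may depend on $\epsilon$ and on other fixed parameters, but not on $N$.

## 3. Prüfer phases and preliminary estimates

We use the model of Killip and Nenciu [KN], in the form of [K, Theorem 2.3 and (2.10)] with indices shifted by one.

**Proposition 3.1** (Killip–Nenciu). *Put $b_k=\beta k/2$. Let $\alpha_1,\dots,\alpha_{N-1}$ and $\eta$ be independent, where $\alpha_k$ has density $\frac{b_k}\pi(1-|z|^2)^{b_k-1}$ on the unit disc and $\eta$ is uniform on $[0,2\pi)$. Define*
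$$\psi_1(\theta)=\theta,\qquad\psi_{k+1}(\theta)=\psi_k(\theta)+\theta+\Upsilon\big(\alpha_ke^{i\psi_k(\theta)}\big),\qquad\Upsilon(z)=-2\,\mathrm{Im}\ln(1-z).$$
*Then each $\psi_k$ is increasing, and $\{e^{i\theta}:\psi_N(\theta)\in\eta+2\pi\mathbb Z\}$ follows the circular $\beta$-ensemble.*

The functions $A_k(\theta)=\psi_k(\theta)-k\theta$ are $2\pi$-periodic. Label the eigenangles and their translates by $2\pi\mathbb Z$ so that
$$N\vartheta_j=\eta+2\pi j-u_j,\qquad u_j=A_N(\vartheta_j),\qquad j\in\mathbb Z.\tag{3.1}$$
The $u_j$ measure the displacements from a regular polygon.

In this model the eigenvalues are the roots of $z\Phi(z)-e^{i\eta}\Phi^*(z)$, where $\Phi$ is monic of degree $N-1$ and $\Phi^*$ is its reversed polynomial [K, Section 2.1]. Their product is $(-1)^{N-1}e^{i\eta}$. Hence $\eta\equiv2\pi Y\pmod{2\pi}$.

For fixed $\theta$, rotation invariance shows that the variables $\alpha_ke^{i\psi_k(\theta)}$ are independent and distributed as the $\alpha_k$. Let $\mathbb E_k$ denote expectation given $\alpha_1,\dots,\alpha_{k-1}$. Since $\Upsilon(z)=2\sum_{m\ge1}\mathrm{Im}\,z^m/m$, the increments of $A_k(\theta)$ are conditionally centred. With $\phi_k=\psi_k(\theta')-\psi_k(\theta)$, we also get
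$$\mathbb E_k\left[\Upsilon(\alpha_ke^{i\psi_k(\theta)})\Upsilon(\alpha_ke^{i\psi_k(\theta')})\right]=2\sum_{m\ge1}\mathbb E|\alpha_k|^{2m}\frac{\cos m\phi_k}{m^2},\tag{3.2}$$
where $\mathbb E|\alpha_k|^{2m}=m!/\big((b_k+1)\cdots(b_k+m)\big)$.

For $0<v\le\frac14$ put
$$D_j(v)=\beta\sum_{i\ne j}\min\left(1,\frac{v^2}{\|x_i-x_j\|^2}\right),\qquad D(v)=\frac1N\sum_jD_j(v).$$
Finally, let $h=N^{-4}$. Cut $[-\frac12,\frac12)^N$ into cubes of side $h$, and let $\bar p$ be the density obtained by averaging $p$ over each cube.

**Lemma 3.2.** *Let $\beta=\beta_N>0$.*

*(i) The empirical measure of the $x_j$ converges in probability to the uniform measure.*

*(ii) $\mathbb P(\tau_N\le T)\le CT/N$ for all $T\ge1$.*

*(iii) $\mathbb ED(v)\le C(1+\beta)Nv$ if $v\ge1/N$, and $\mathbb ED(v)\le C\beta N^2v^2$ if $\beta\ge2$.*

*(iv) If $\beta\le\ell^3$, then w.h.p. $\sum_j\|tx_j\|\ge\sqrt N$ for all $t\in[1,N^4]$.*

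*(v) If $\beta\le\ell^3$, then $\int|p-\bar p|\to0$.*

The proof is in Appendix A.

## 4. Intermediate times: moving a few eigenvalues

A return at time $t$ is destroyed by moving one point a distance of order $1/t$. There are of order $N$ points to choose from, so returns are unlikely when such a move costs energy $o(\ln N)$. To cancel the first-order cost we move in both directions, as in Pfister's proof of the Mermin–Wagner theorem [P].

**Proposition 4.1.** *If $T\to\infty$ and $\mathbb ED(1/T)=o(\ell)$, then w.h.p. there is no return in $[T,N^5]$.*

*Proof.* Fix $\epsilon'\in(\epsilon,\frac12)$. Choose $M=o(\ell)$ such that w.h.p. $D(1/T)\le M$. Fix $t\ge T$, and put $v=1/t$ and $S=(\epsilon'v,(1-\epsilon')v)$. Say that $x_j$ is *outside* if $\|tx_j\|>\epsilon'/2$.

For $0\le r\le6$, let $\Omega_r$ be the set of configurations such that:

- exactly $r$ points are outside;
- at least $N/3-r$ points lie in $[-\frac14,\frac14]$;
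- $D(v)\le4^rM$.

For $x\in\Omega_r$ with $r\le5$, call $j$ *movable* if $x_j$ is not outside, $|x_j|\le\frac14$ and $D_j(v)\le10\cdot4^rM$. For large $N$ there are at least $N/3-2r-N/10\ge N/5$ movable indices.

If $j$ is movable and $s\in S$, then $x_j\pm s$ is outside. The move multiplies each term of $D(v)$ by at most $4$. Thus $x\pm se_j\in\Omega_{r+1}$, where $e_j$ is the $j$th basis vector. Moreover
$$\frac{p(x+se_j)\,p(x-se_j)}{p(x)^2}=\prod_{i\ne j}\left|1-\frac{\sin^2\pi s}{\sin^2\pi(x_j-x_i)}\right|^\beta.$$

For $0<z\le\frac12$ we claim that
$$\frac1{|S|}\int_S\ln\left|1-\frac{\sin^2\pi s}{\sin^2\pi z}\right|ds\ge-C\min\left(1,\frac{v^2}{z^2}\right).$$
If $z\ge2v$, this follows from $\sin\pi s/\sin\pi z\le\pi v/(2z)\le\pi/4$. If $z<2v$, the argument of the logarithm equals
$$\frac{\sin\pi(z+s)\,|\sin\pi(z-s)|}{\sin^2\pi z}\ge\frac{|z-s|}{\pi v}.$$
The logarithm of the right side has average at least $-C$ on $S$, which proves the claim.

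The arithmetic-geometric mean inequality and Jensen's inequality now give
$$\frac1{2|S|}\int_{S\cup(-S)}p(x+se_j)\,ds\ge p(x)e^{-CD_j(v)}.$$
Sum over movable $j$, integrate over $x\in\Omega_r$, and change variables to $x+se_j$. In the new configuration, $j$ is one of the $r+1$ outside indices. Therefore
$$(r+1)\,\mathbb P(\Omega_{r+1})\ge\frac N5e^{-CM}\,\mathbb P(\Omega_r).$$
It follows that $\mathbb P(\Omega_0)\le N^{-6+o(1)}$, uniformly in $t\ge T$.

By Lemma 3.2(i), w.h.p. at least $N/3$ points lie in $[-\frac14,\frac14]$. Also, w.h.p. $D(1/t)\le D(1/T)\le M$ for all $t\ge T$. On these events, a return in $[T,N^5]$ forces $\Omega_0$ at a neighbouring point of a grid of mesh $\epsilon'-\epsilon$. A union bound over the $O(N^5)$ grid points finishes the proof. ∎

## 5. Short times: revivals of the eigenvalue crystal

### 5.1 Extreme displacements

The next proposition is proved in Appendix B.

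**Proposition 5.1.** *Suppose that $\beta\ge c\ell$ for a constant $c>0$. Then w.h.p.*
$$\max_j|u_j|\le(1+o(1))\pi\kappa_N+O(\ell^{-2}),\tag{5.1}$$
*and consequently $\vartheta_{j+1}-\vartheta_j<\ell/N$ for all $j$.*

*Suppose also that $\beta=O(\ell^2)$, and fix $0<\gamma<1$. Let $J=[-d,d)$, where $d=d_N\le\pi$ and $L:=\ln(Nd)\ge\ell^{2/3}$. There is a random number $a$, equal to $0$ when $d=\pi$, such that w.h.p.:*

*(i) $|u_{j+1}-u_j|\le C\sqrt{L\ln\ell/\beta}$ whenever $\vartheta_j,\vartheta_{j+1}\in J$;*

*(ii) each half of $J$ contains an angle $\vartheta_j$ with $u_j\ge a+\gamma L\sqrt{8/\beta}$, and an angle $\vartheta_{j'}$ with $u_{j'}\le a-\gamma L\sqrt{8/\beta}$.*

Property (i) allows us to turn a condition modulo $2\pi$ into a condition on real numbers.

**Lemma 5.2.** *Let $t=kN+s$ be a return, where $k$ is an integer nearest to $t/N$. Suppose that $\frac tN|u_{j+1}-u_j|<\pi(1-2\epsilon)$ for all consecutive angles in $J$. Then there is $\lambda\equiv k\eta\pmod{2\pi}$ such that*
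$$|\lambda+s\vartheta_j-ku_j|\le\pi\epsilon\qquad\text{for all }\vartheta_j\in J.\tag{5.2}$$
*If (ii) also holds, then*
$$|\lambda-ka|+k\gamma L\sqrt{8/\beta}\le\pi\epsilon.\tag{5.3}$$

*Proof.* For $\vartheta_j\in J$ write $t\vartheta_j=2\pi m_j+r_j$, with $m_j\in\mathbb Z$ and $|r_j|\le\pi\epsilon$. By (3.1),
$$2\pi\left|m_{j+1}-m_j-\frac tN\right|\le\frac tN|u_{j+1}-u_j|+2\pi\epsilon<\pi.$$
Hence $m_j=kj+m$ for some integer $m$. Then $r_j=(k\eta-2\pi m)+s\vartheta_j-ku_j$, which gives (5.2).

Under (ii), the affine function $\theta\mapsto\lambda+s\theta$ is at least $k(a+\gamma L\sqrt{8/\beta})-\pi\epsilon$ at a point on each side of $0$. The same bound therefore holds at $0$. In the same way $\lambda\le k(a-\gamma L\sqrt{8/\beta})+\pi\epsilon$. These two bounds give (5.3). ∎

Conversely, (3.1) shows that
$$2\|kY\|+\frac k\pi\max_j|u_j|\le\epsilon\quad\Longrightarrow\quad kN\text{ is a return}.\tag{5.4}$$

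### 5.2 Returns before time $N^5$

**Proposition 5.3.** *Under the hypotheses of Theorem 2.1, part (a) holds. Moreover, w.h.p., if $K=\infty$ then there is no return in $[1,N^5]$.*

*Proof.* By passing to subsequences, it suffices to treat three cases.

*Case 1: $\beta=o(\ell)$.* Here $K=\infty$. Take $T=N\sqrt{(1+\beta)/\ell}=o(N)$. Lemma 3.2(ii) excludes returns in $[1,T]$. Lemma 3.2(iii) gives $\mathbb ED(1/T)\le C\sqrt{(1+\beta)\ell}=o(\ell)$, so Proposition 4.1 excludes returns in $[T,N^5]$.

*Case 2: $c\ell\le\beta\le C\ell^2$.* Fix $\gamma<1$ close enough to $1$ that $\epsilon(1+1/\gamma)<1$, and set
$$T_1=N\sqrt\beta\,\ell^{-3/5},\qquad T_2=N\sqrt\beta\,\ell^{-2/5}.$$
Since $\mathbb ED(1/T_2)\le C\ell^{4/5}$, Proposition 4.1 excludes returns in $[T_2,N^5]$.

For $t\in[T_1,T_2]$, use Proposition 5.1 with $L=\ell^{2/3}$. On $J$ we have
$$\frac tN|u_{j+1}-u_j|\le C\ell^{-1/15}\sqrt{\ln\ell},$$
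so Lemma 5.2 applies to every return in this range. If $k=0$, then (5.2) gives $td\le2\pi\epsilon$, whereas $T_1d\to\infty$. If $k\ge1$, then $k\ge t/(2N)$. Hence $kL/\sqrt\beta\ge\ell^{1/15}/2$, which contradicts (5.3). So w.h.p. there is no return in $[T_1,T_2]$.

For $t\in[1,T_1]$, use Proposition 5.1 with $d=\pi$. Now $\frac tN|u_{j+1}-u_j|\le C\ell^{-1/10}\sqrt{\ln\ell}$, and Lemma 5.2 applies again. Since $a=0$ and $L\ge\ell$, inequality (5.3) gives
$$2\|kY\|+k\gamma\kappa_N\le\epsilon.\tag{5.5}$$
Apply (5.2) to the first and last angles of $J$. Together with (5.1) and (5.5), this yields
$$(2\pi-o(1))|s|\le2\pi\epsilon+2k\max_j|u_j|\le2\pi\epsilon(1+1/\gamma)+o(1).$$
Thus $|s|<1$, and $k\ge1$ because $t\ge1$.

If $\kappa=\infty$, then (5.5) is impossible for large $N$, and we are done. Otherwise $0<\kappa<\infty$. We have shown that w.h.p. every return in $[1,N^5]$ is at distance less than $1$ from some $kN$ with $k\ge K_{\gamma^2\kappa}$. By (5.1) and (5.4), w.h.p. $NK_{\kappa/\gamma}$ is a return whenever it is finite.

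Finally, $K_{\gamma^2\kappa}\le K\le K_{\kappa/\gamma}$, and the probability that these differ tends to $0$ as $\gamma\to1$. Indeed, only finitely many $k$ are involved, and each $\|kY\|$ has a density.

*Case 3: $\beta/\ell^2\to\infty$.* Here $\kappa=0$, and $K\le4/\epsilon$ by Dirichlet's theorem. By (5.1), w.h.p. $\max_j|u_j|=o(1)$. So (5.2) holds with $d=\pi$ for every return $1\le t\le4N/\epsilon$. At the first and last angles it gives $|s|\le\epsilon+o(1)$ and $|\lambda|\le\pi\epsilon+o(1)$. Hence $k\ge1$ and $2\|kY\|\le\epsilon+o(1)$. Together with (5.4), this proves (a). ∎

## 6. Exponentially long times

By Lemma 3.2(v), the eigenvalues are almost independent once their cube is given. We prove the exponential law inside a single cube. This is an analogue, for a fixed window on the torus, of the Poisson limit for short vectors of high-dimensional random lattices [R, S].

**Proposition 6.1.** *For each $N$, let $x_1,\dots,x_N$ be independent, with $x_j$ uniform on a subinterval of $[-\frac12,\frac12]$ of length $h$ and centre $a_j$. Assume that*
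$$\frac1N\sum_j|a_j|\to\frac14,\qquad\sum_j\mathbb E\|tx_j\|\ge N^{1/3}\quad\text{for all }t\ge1.\tag{6.1}$$
*Fix $y>0$. The probability that there is no integer return in $[N^5,y\epsilon^{-N}]$ tends to $e^{-y}$. So does the probability that there is no real return in $[N^5,4y\epsilon^{1-N}/N]$.*

### 6.1 Reduction to a grid and equidistribution

Fix $\epsilon'\in(\epsilon,\frac12)$. For $t\ge N^5$ and large $N$, we have $\mathbb P(\|tx_j\|\le\epsilon'/2)\le\epsilon'+1/(th)\le\frac12$. A union bound on a grid of mesh $\epsilon'-\epsilon$ shows that w.h.p. there is no return in $[N^5,N^\ell]$.

Let $T$ be the right endpoint of the relevant interval in Proposition 6.1. Put $\mathcal G=\sigma\mathbb Z\cap[N^\ell,T]$, with $\sigma=1$ in the integer case and $\sigma=N^{-2}$ in the real case. A real return in $[N^\ell,T]$ gives a return in $\mathcal G$ for the window $\epsilon+N^{-2}$. It therefore suffices to prove the limit for returns in $\mathcal G$, with either window $\bar\epsilon\in\{\epsilon,\epsilon+N^{-2}\}$. Note that $\bar\epsilon^N\sim\epsilon^N$.

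For $t\le1$ we have $\|tx_j\|=t|x_j|$. So for large $N$, the second condition in (6.1) holds for all $t\ge N^{-1/2}$.

An *$R$-relation* of $\mathbf t\in\mathbb R^r$ is a nonzero vector $\nu\in\mathbb Z^r$ with $|\nu|_\infty\le N^R$ and $|\nu\cdot\mathbf t|\le N^R$. Put $B_r=6r+10$.

**Lemma 6.2.** *Fix $r$. Let $\Lambda=\{0\}$, or $\Lambda=\mathbb Zc$ with $c\in\mathbb Z^r$ primitive and having at least two nonzero entries. Suppose that all $B_r$-relations of $\mathbf t$ lie in $\Lambda$. Let $Z$ be independent of $x_j$ and Haar distributed on the annihilator of $\Lambda$ in $(\mathbb R/\mathbb Z)^r$. Then, uniformly over products of arcs $Q$,*
$$\mathbb P(x_j\mathbf t\in Q)=\mathbb P(x_j\mathbf t+Z\in Q)+O(N^{-6}).$$

*Proof.* Bound the indicator of each arc from above and below by trapezoidal functions $F^\pm$ with values in $[0,1]$ and slopes $0,\pm N^6$. They satisfy $\int(F^+-F^-)=O(N^{-6})$ and $|\widehat{F^\pm}(n)|\le N^6/n^2$ for $n\ne0$.

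Expand the products of these functions in Fourier series. Averaging over $Z$ deletes exactly the frequencies outside $\Lambda$. Since $|\mathbb Ee^{2\pi i\xi x_j}|\le1/(h|\xi|)$, these frequencies contribute at most
$$CN^{6r}\left(N^{-B_r}+N^{4-B_r}\right)=O(N^{-6}).$$
The two terms account for $|\nu|_\infty>N^{B_r}$ and $|\nu|_\infty\le N^{B_r}$ respectively. Each coordinate of $Z$ is uniform. So, after $Z$ has been added, replacing $F^\pm$ by the indicators costs $O(N^{-6})$. ∎

### 6.2 Absence of additive relations

Fix $m\ge1$ and put $n=N-m$. Call $t$ a *partial return* if $\|tx_j\|\le\bar\epsilon/2$ for all $j\le n$. Call a tuple *separated* if its entries are at mutual distances at least $N^{-1/2}$.

**Lemma 6.3.** *Fix $r$ and $R$. W.h.p. no separated $r$-tuple of partial returns in $\mathcal G$ has an $R$-relation. For $r=2$, the expected number of such pairs tends to $0$.*

*Proof.* We use induction on $r$, for all $R$ at once. For $r=1$ and large $N$, no point of $\mathcal G$ has an $R$-relation, since $N^\ell>N^R$.

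Let $r\ge2$ and $R'=R+B_r+1$. It suffices to bound the expected number of separated tuples of partial returns which have an $R$-relation $c$, but whose proper subtuples have no $R'$-relation. For $r=2$ the last restriction is automatic.

We may take $c$ primitive, and all its entries are nonzero. Every $B_r$-relation $\nu$ lies in $\mathbb Zc$, since otherwise $c_r\nu-\nu_rc$ would be an $R'$-relation of the first $r-1$ entries.

Let $f$ be the continuous density of $\sum_ic_i\xi_i$ modulo $1$, where the $\xi_i$ are independent and uniform on $[-\bar\epsilon/2,\bar\epsilon/2]$. Let $Q=[-\bar\epsilon/2,\bar\epsilon/2]^r$. Disintegrating Haar measure along the map $z\mapsto c\cdot z$ gives $\mathbb P(z+Z\in Q)=\bar\epsilon^rf(c\cdot z)$. This holds for every $z$, because both sides are continuous. By Lemma 6.2,
$$\mathbb P(x_j\mathbf t\in Q)=\bar\epsilon^{\,r}\,\mathbb Ef\big((c\cdot\mathbf t)x_j\big)+O(N^{-6}).$$

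There are three cases.

- If some $|c_i|\ge2$, then $\bar\epsilon f\le\lceil|c_i|\bar\epsilon\rceil/|c_i|\le\frac23$, since $\bar\epsilon<\frac12$.
- If all $|c_i|=1$ and $r\ge3$, then $\bar\epsilon f\le\frac34$. Indeed, the triangular law of $\xi_1+\xi_2$ gives mass at most $\frac34$ to any set of measure $\bar\epsilon$.
- Otherwise $r=2$ and $c=\pm(1,-1)$, since $t_1+t_2>N^R$. Then $\bar\epsilon f(z)=(1-\|z\|/\bar\epsilon)_+\le1-\|z\|$.

Multiply over $j\le n$, using (6.1) in the last case. In all cases, the tuple consists of partial returns with probability at most $C\bar\epsilon^{\,n(r-1)}e^{-N^{1/3}}$.

There are $N^{O(1)}$ choices of $c$. Given $c$ and $t_1,\dots,t_{r-1}$, there are $N^{O(1)}$ choices of $t_r$. So there are at most $N^{O(1)}\epsilon^{-N(r-1)}$ tuples, and the expected number is at most $N^{O(1)}e^{-N^{1/3}}\to0$. ∎

### 6.3 Proof of Proposition 6.1

In the integer case, call every partial return in $\mathcal G$ an *arrival*. In the real case, an arrival is a partial return $t\in\mathcal G$ such that $t-\sigma$ is not a partial return. Let $V$ be the number of arrivals. We compute two moments of $V$, and then reveal the last $m$ coordinates.

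Distinct arrivals are at distance at least $1$. Indeed, between two partial returns at distance less than $1$, each $tx_j$ moves by less than $\frac12<1-\bar\epsilon$. All intermediate times are then partial returns.

In the real case, consider the condition that $tx_j$ and $(t-\sigma)x_j$ both lie in the window. It is sandwiched between two conditions placing $tx_j$ in deterministic arcs of length $\bar\epsilon-\sigma|a_j|+O(N^{-6})$. Put
$$\rho=\bar\epsilon^{\,n}\ \ \text{(integer case)},\qquad\rho=\bar\epsilon^{\,n}-\prod_{j\le n}(\bar\epsilon-\sigma|a_j|)\sim\frac{\sigma N}4\,\bar\epsilon^{\,n-1}\ \ \text{(real case)}.$$

Apply Lemma 6.2 with $\Lambda=\{0\}$, together with inclusion-exclusion. A point of $\mathcal G$ is an arrival with probability $\rho+O(N^{-5}\bar\epsilon^{\,n})\sim\rho$. A pair with no $B_2$-relation consists of arrivals with probability $\rho^2+O(N^{-5}\bar\epsilon^{\,2n})\sim\rho^2$. By Lemma 6.3, the other pairs of distinct points contribute $o(1)$ in total. Hence
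$$\mathbb EV\to y\epsilon^{-m},\qquad\mathrm{Var}\,V\le y\epsilon^{-m}+o(1).\tag{6.2}$$

In the real case, w.h.p. the first point of $\mathcal G$ is not a partial return. Each partial return in $\mathcal G$ then belongs to a run of consecutive ones that starts at an arrival. By Lemma 6.3 with $r=2$, w.h.p. each run has length less than $N^{-1/2}$.

In both cases $V$ is tight. So Lemma 6.3 also shows that w.h.p. the tuple $(t_1,\dots,t_V)$ of all arrivals has no $B_V$-relation.

Condition on values of $x_1,\dots,x_n$ with these properties and with $V$ bounded. Apply Lemma 6.2 to each of the last $m$ coordinates. With probability $1-O(N^{-1/2})$, no $t_ix_j$ with $j>n$ is within $N^{-1/2}$ of an end of the window. On this event, $\mathcal G$ contains a return exactly when some arrival is a return.

By the same lemma, the events "$t_i$ is a return" are asymptotically independent, each with probability $\epsilon^m+o(1)$. Thus
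$$\mathbb P(\text{no return in }\mathcal G)=\mathbb E(1-\epsilon^m)^V+o(1).$$
Since $|(1-\epsilon^m)^V-e^{-y}|\le\epsilon^{2m}V+|\epsilon^mV-y|$, it follows from (6.2) that
$$\limsup_{N\to\infty}\left|\mathbb P(\text{no return in }\mathcal G)-e^{-y}\right|\le y\epsilon^m+\sqrt{y\epsilon^m}.$$
The left side does not depend on $m$. Letting $m\to\infty$ finishes the proof. ∎

## 7. The transition and its consequences

### 7.1 Proof of Theorem 2.1

Part (a) is in Proposition 5.3. If $\kappa=0$, then $K<\infty$ always and (b) is trivial. Assume $\kappa>0$, so that $\beta\le\ell^3$ for large $N$. By Lemma 3.2(v) we may replace $p$ by $\bar p$.

We check that w.h.p. the cube containing $x$ satisfies (6.1), with a deterministic $o(1)$ error in the first condition. That condition follows from Lemma 3.2(i). For $1\le t\le N^4$ the second follows from Lemma 3.2(iv), because w.h.p. the event there has conditional probability at least $\frac12$ given the cube. For $t\ge N^4$, the variable $tx_j$ is conditionally uniform on an interval of length at least $1$, so $\mathbb E\|tx_j\|\ge\frac18$.

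Proposition 6.1 holds along every sequence of such cubes, and therefore uniformly over them.

The variable $Y$ changes by at most $N^{-3}$ inside a cube. The event $\{K=\infty\}$ says that $Y$ lies in a fixed finite union of arcs. It therefore differs from a union of cubes by an event of probability $o(1)$. Consequently, in both time settings,
$$\mathbb P\left(K=\infty,\ \text{no return in }[N^5,T]\right)\to q(\kappa)e^{-y}.$$
Proposition 5.3 allows us to replace $[N^5,T]$ by $[1,T]$. ∎

### 7.2 Proof of Corollary 2.2

(i) If $\kappa\ge\epsilon$, then $q(\kappa)=1$. If $\kappa<\epsilon$, then $\mathbb P(K_\kappa=1)=\epsilon-\kappa>0$, and the limit law of the rescaled times has an atom at $0$. Apply this along the subsequences on which $\kappa_N$ converges in $[0,\infty]$.

(ii) Attach to each reduced fraction $j/k$ with $k\le\epsilon/\kappa$ the interval of length $\epsilon/k-\kappa$ centred at it. Then $K_\kappa$ is the smallest denominator of a fraction whose interval contains $Y$. Two intervals with denominators $k$ and $k'$ can have overlapping interiors only if
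$$1<\frac\epsilon2(k+k')-\kappa kk'.$$
The right side is affine in each variable, and its maximum on $[0,\epsilon/\kappa]^2$ is $\epsilon^2/(2\kappa)\le1$. So the interiors are disjoint, and $\mathbb P(K_\kappa=k)=\varphi(k)(\epsilon/k-\kappa)_+$.

(iii) The rhombus $\{(w,z):\kappa|w|+2|z|\le\epsilon\}$ has area $\epsilon^2/\kappa$. For $\kappa=\epsilon^2/4$, Minkowski's theorem gives a nonzero point of the lattice $\{(k,kY-j):k,j\in\mathbb Z\}$ in it. This point has $k\ne0$, so $q(\kappa)=0$. Smaller $\kappa$ follow by monotonicity.

Now let $2/\epsilon=m$ be an integer, and put $Y_0=\frac1m+\frac1{2m^2}$. We claim that $2\|kY_0\|+k/m^2\ge2/m$ for all $k\ge1$. If $m\nmid k$, this follows from $\|kY_0\|\ge\frac1m-\frac k{2m^2}$. It is an equality for $k=m$, and it is trivial for $k\ge2m$. For $\kappa>1/m^2$ we thus have $2\|kY_0\|+k\kappa>\epsilon$ for all $k$. Only finitely many $k$ matter, so $K_\kappa=\infty$ for $Y$ in a neighbourhood of $Y_0$. ∎

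### 7.3 Comparison with weak and real-part returns

In [M], $t$ is a real-part return if $\mathrm{Re}\,\mathrm{Tr}\,U^t\ge(1-\delta)N$, and a weak return if $|\mathrm{Tr}\,U^t|\ge(1-\delta)N$. For Haar matrices, [M, Section 8.2] heuristically estimates the first real-part return by a strong return with an adjusted window. That comparison cannot extend to the whole range of Corollary 2.2(i).

**Proposition 7.1.** *Fix $0<\delta<1$ and suppose that $\beta/\ell\to\infty$. There is $k_0=k_0(\delta)$ such that w.h.p. one of the times $N,2N,\dots,k_0N$ is a real-part return, and hence a weak return.*

*Proof.* Averaging over $\eta$ and using the periodicity of $A_N$, we get
$$\mathbb E\,\frac1N\sum_{\vartheta_j\in[-\pi,\pi)}u_j^2=\frac1{2\pi N}\,\mathbb E\int_{-\pi}^\pi A_N^2\,(N+A_N')\,d\theta=\mathbb EA_N(0)^2.$$
By (3.2) this is $O(\ell/\beta)=o(1)$. So by (3.1), $\frac1N\mathrm{Tr}\,U^{kN}-e^{ik\eta}\to0$ in probability for each fixed $k$. Choose $k_0\ge4$ with $\cos(2\pi/k_0)>1-\delta$. By Dirichlet's theorem, $\|kY\|\le1/k_0$ for some $1\le k\le k_0$. ∎

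## 8. Conclusion and open questions

For a fixed window with $\epsilon<\frac12$, level repulsion does not affect the limit law of the first strong return until $\beta$ reaches $8(\ln N)^2/(\pi\epsilon)^2$. Beyond this value it transfers probability to times of order $N$, and leaves the shape of the exponential part unchanged.

We have not treated $\epsilon\ge\frac12$. For $\epsilon>\frac12$ the statement must change: when $N$ is even, the power $N/2$ of a regular $N$-gon consists of two antipodal points, which can fit in the window. We have also not located the threshold for weak returns. The computation in [TH] suggests that it is $\beta\sim2\ln N/|\ln(1-\delta)|$.

## Appendix A. Proof of Lemma 3.2

**(i)** We use a martingale variance estimate of the kind found in [NV]. Let $M$ be the number of $x_j$ in an interval of length $v\le1$, corresponding to the angles $[\theta,\theta+2\pi v)$. Put $\phi_k=\psi_k(\theta+2\pi v)-\psi_k(\theta)\ge0$. Then $|M-\phi_N/2\pi|\le1$.

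The sequence $\phi_k-2\pi kv$ is a martingale starting at $0$, with increments bounded by $2\pi$. By (3.2), their conditional variances are at most
$$2\,\mathbb E|\alpha_k|^2\sum_{m\ge1}\frac{|e^{im\phi_k}-1|^2}{m^2}\le\frac{C\phi_k}{\beta k}.$$
Since $\mathbb E\phi_k=2\pi kv$, we obtain
$$\mathbb E(M-Nv)^2\le C\big(1+\min(N,Nv/\beta)\big).\tag{A.1}$$
This implies (i).

**(ii)** Let $g_1,\dots,g_N$ be the successive gaps on $\mathbb R/\mathbb Z$, starting from $x_1$. Their density on the simplex is proportional to $\prod_{i<j}\sin^\beta\pi(g_i+\dots+g_{j-1})$. It is log-concave and cyclically invariant. By Prékopa's theorem each $g_i$ is log-concave, with mean $1/N$. The second moment of a nonnegative log-concave variable is at most a universal constant times its squared mean (Borell's lemma). So $\mathbb E\sum_ig_i^2\le C/N$.

If $t\ge1$ is a return, the intervals $\big((j+\frac14)/t,(j+\frac12)/t\big)$ with $j$ an integer in $[0,(t-1)/2]$ contain no point. There are at least $t/3$ of them, so $\sum_ig_i^2\ge1/(48t)$. Markov's inequality gives (ii).

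**(iii)** Cut the circle into $\lceil1/v\rceil$ equal arcs, containing $M_1,M_2,\dots$ points. The kernel in $D(v)$ is summable over the distance between arcs, so $D(v)\le\frac{C\beta}N\sum_iM_i^2$. The first bound now follows from (A.1).

For $\beta\ge2$ the density $p$ is $C^2$ on the torus, so $\sum_j\int\partial_j^2p=0$. With $\Sigma=\sum_{i\ne j}\sin^{-2}\pi(x_i-x_j)$, this reads
$$\mathbb E\Sigma=\beta\,\mathbb E\sum_j\Big(\sum_{i\ne j}\cot\pi(x_j-x_i)\Big)^2=\beta\left(\mathbb E\Sigma-\frac{N(N^2-1)}3\right).$$
In the last step we used $\cot^2=\sin^{-2}-1$, and the fact that the cross terms from each triple of indices add up to $-2$. Hence $\mathbb E\Sigma\le2N^3/3$. Since $D(v)\le\pi^2\beta v^2\Sigma/N$, the second bound follows.

**(iv)** By Hadamard's inequality, the Vandermonde determinant has modulus at most $N^{N/2}$. Stirling's formula then gives $\max p\le(C\sqrt{1+\beta})^N$. For $t\ge1$ we have $\int_{-1/2}^{1/2}e^{-\sqrt N\|tx\|}dx\le4/\sqrt N$. Therefore
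$$\mathbb P\Big(\sum_j\|tx_j\|\le2\sqrt N\Big)\le e^{2N}\left(C\sqrt{(1+\beta)/N}\right)^N.$$
The sum is $N$-Lipschitz in $t$, so a union bound over $t\in N^{-1}\mathbb Z\cap[1,N^4]$ proves (iv).

**(v)** Given the other coordinates, $x_j$ has density proportional to $|P(e^{2\pi ix})|^\beta$, where $P$ is a polynomial of degree $N-1$ with all its roots on the circle. By Bernstein's inequality, $|P|\ge(1-2\pi N|x-x_0|)\max|P|$ around a maximum point $x_0$. So this conditional density is at most $\pi N(1+\beta)$.

The density is log-concave between consecutive roots, so its variation is at most $2\pi N^2(1+\beta)$. Averaging $p$ in one coordinate over the intervals of length $h$ therefore changes it by at most $2\pi hN^2(1+\beta)$ in $L^1$. These averaging operators are $L^1$ contractions. Hence $\int|p-\bar p|\le2\pi(1+\beta)/N\to0$. ∎

## Appendix B. Proof of Proposition 5.1

### B.1 Upper bounds and continuity

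Let $\alpha$ have density $\frac b\pi(1-|z|^2)^{b-1}$. Expanding in power series and using Gauss's formula for ${}_2F_1$ at $1$, we get
$$\mathbb E\left[(1-\alpha)^u(1-\bar\alpha)^w\right]=\frac{\Gamma(b+1)\Gamma(b+1+u+w)}{\Gamma(b+1+u)\Gamma(b+1+w)},\qquad\mathrm{Re}(b+1+u+w)>0.\tag{B.1}$$
For real $s$, the choice $u=is$, $w=-is$ gives
$$\mathbb Ee^{s\Upsilon(\alpha)}=\prod_{j\ge1}\left(1+\frac{s^2}{(b+j)^2}\right)\le e^{s^2/b}.$$
So for fixed $\theta$ and $1\le m\le n\le N$,
$$\mathbb P\big(|A_n(\theta)-A_m(\theta)|\ge z\big)\le2\exp\left(-\frac{\beta z^2}{8(1+\ln(n/m))}\right).\tag{B.2}$$

Differentiating the recursion gives
$$\psi'_{k+1}=1+\psi_k'\,\Pi(\alpha_ke^{i\psi_k}),\qquad\Pi(z)=\frac{1-|z|^2}{|1-z|^2}.$$
At fixed $\theta$ the two factors in the product are independent. Put $r=\lfloor\beta/8\rfloor$, so that $b_k\ge4rk$. Formula (B.1), with $b=b_k+r$ and $u=w=-r$, yields
$$\mathbb E\,\Pi(\alpha_k)^r=\prod_{j=0}^{r-1}\frac{b_k+j}{b_k-j}\le e^{2r^2/b_k}\le\left(1+\frac2{3k}\right)^r.$$
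By induction, $\psi_k'(\theta)$ has $L^r$ norm at most $3k$.

The increment of $\psi_k$ over an interval of length $\Delta$ therefore exceeds $k\ell\Delta$ with probability at most $(3/\ell)^r$. Since $\beta\ge c\ell$, this is smaller than any fixed power of $N$. Take a union bound over $k\le N$ and over $N^2$ intervals of length $2\pi/N^2$, and use the monotonicity of $\psi_k$. We find that w.h.p.
$$|A_k(\theta)-A_k(\theta')|\le k\ell|\theta-\theta'|+N^{-1/2}\qquad\text{for all }k\le N\text{ and all }\theta,\theta'.\tag{B.3}$$

A grid in $J$ of mesh $1/(N\ell^3)$ has $e^{(1+o(1))L}$ points. So (B.2) and (B.3) show that, for any deterministic sequences $1\le m\le n\le N$, w.h.p.
$$\sup_J|A_n-A_m|\le(1+o(1))\sqrt{\frac{8L(1+\ln(n/m))}\beta}+O(\ell^{-2}).\tag{B.4}$$
The case $d=\pi$, $m=1$, $n=N$ gives (5.1). The bound on the gaps follows from (3.1), since $\kappa_N=O(\sqrt\ell)$.

From now on $\beta=O(\ell^2)$. Apply (B.3) to $A_k$ and (B.4) to $A_N-A_k$, with $k=\lceil N/\ell^4\rceil$. W.h.p.,
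$$|A_N(\theta)-A_N(\theta')|\le C\sqrt{L\ln\ell/\beta}\qquad\text{for all }\theta,\theta'\in J\text{ with }|\theta-\theta'|\le\ell/N.\tag{B.5}$$
This proves (i).

For (ii), put $m_0=\lceil1/(d\ell^3)\rceil$, $m=\lceil e^{L^{3/4}}/d\rceil$ and $a=A_{m_0}(0)$. If $m_0=1$, as happens for $d=\pi$, then $A_{m_0}$ vanishes identically. Otherwise (B.3) gives $A_{m_0}=a+O(\ell^{-2})$ on $J$. Since $\ln(m/m_0)=O(L^{3/4})$, estimate (B.4) shows that w.h.p. $A_m=a+o(L/\sqrt\beta)$ uniformly on $J$.

Let $J'$ be a half of $J$. Every point of $J'$ is within $\ell/N$ of an eigenangle in $J'$. By (B.5), it remains to prove the following for each fixed $g$ with $0<|g|<1$:
$$\text{w.h.p. some }\theta\in J'\text{ satisfies }\ A_N(\theta)-A_m(\theta)=(g+o(1))L\sqrt{8/\beta}.\tag{B.6}$$
We use a truncated second moment, following Berestycki's treatment of multiplicative chaos [B].

### B.2 A two-point estimate

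Set
$$X_k(\theta)=g\sqrt{\beta/2}\;\Upsilon(\alpha_ke^{i\psi_k(\theta)}),\qquad w_k(\theta)=\frac{e^{X_k(\theta)}}{\mathbb Ee^{X_k(\theta)}}.$$
The variable $\zeta_k=\sqrt{b_k}\,|\alpha_k|$ satisfies $\mathbb P(\zeta_k^2>z)\le e^{-z}$. We have $|\Upsilon(z)|\le\pi|z|$, and $\beta\ge2$ for large $N$. So both $X_k(\theta)$ and $A_{k+1}(\theta)-A_k(\theta)$ are bounded in modulus by $\pi\zeta_k/\sqrt k$. This controls the remainders in all Taylor expansions below.

By (3.2), $\mathbb EX_k^2=2g^2/k+O(k^{-2})$, and hence
$$\ln\mathbb Ee^{X_k}=\frac{g^2}k+O(k^{-3/2}),\qquad\mathbb E[X_kw_k]=\frac{2g^2}k+O(k^{-3/2}),\qquad\mathbb E[X_k^2w_k]=O(1/k).\tag{B.7}$$

Let $\Delta=\theta'-\theta$ with $0<|\Delta|\le\pi$. Put $\phi_k=\psi_k(\theta')-\psi_k(\theta)$ and $\omega_k=w_k(\theta)w_k(\theta')$. The same expansions give
$$\mathbb E_k\omega_k=1+\frac{2g^2\cos\phi_k}k+O(k^{-3/2}),\qquad\mathbb E_k\left[\omega_ke^{i\phi_{k+1}}\right]=e^{i(\phi_k+\Delta)}+O(1/k).$$

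To remove the oscillating term we use a corrector, which plays the role of the summation by parts in [K, Lemma 2.7]:
$$H_k=1-\frac{g^2\sin(\phi_k-\Delta/2)}{k\sin(\Delta/2)},\qquad|H_k-1|\le\frac\pi{k|\Delta|}.$$
Since $\sin(\phi+\Delta/2)-\sin(\phi-\Delta/2)=2\cos\phi\,\sin(\Delta/2)$, we get
$$\mathbb E_k[\omega_kH_{k+1}]=H_k+O\left(k^{-3/2}+k^{-2}|\Delta|^{-1}\right).$$
For $k\ge2\pi/|\Delta|$ we have $H_k\in[\frac12,\frac32]$. Iterating, we obtain
$$\mathbb E_n\prod_{k=n}^{N-1}\omega_k\le\exp\left(\frac C{\sqrt n}+\frac C{n|\Delta|}\right)\qquad\text{for }\frac{2\pi}{|\Delta|}\le n\le N.\tag{B.8}$$

### B.3 The truncated second moment

Let $W_n(\theta)=\prod_{k=m}^{n-1}w_k(\theta)$. Let $G(\theta)$ be the event that
$$\Big|\sum_{k=m}^{n-1}X_k(\theta)-2g^2\ln\frac nm\Big|\le L^{2/3}\qquad\text{for all }m\le n\le N.$$
Since $\ln(N/m)\sim L$, any $\theta\in J'$ for which $G(\theta)$ holds satisfies the identity in (B.6). So it suffices to show that
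$$I=\frac1d\int_{J'}W_N(\theta)\mathbf 1_{G(\theta)}\,d\theta$$
tends to $1$ in probability.

Under the probability measure $W_N(\theta)\,d\mathbb P$, the variables $X_k(\theta)$ remain independent. By (B.7) and Kolmogorov's maximal inequality, $G(\theta)$ has probability $1-O(L^{-1/3})$ under this measure. Hence $\mathbb EI\to1$.

For $\mathbb EI^2$, put $\Delta_0=d\,e^{-L^{3/4}/2}$, so that $m\Delta_0\to\infty$. By (B.8) with $n=m$, the pairs $(\theta,\theta')$ with $|\Delta|\ge\Delta_0$ contribute at most $1+o(1)$.

For $0<|\Delta|<\Delta_0$, take $n=\min\big(N,\max(m,\lceil2\pi/|\Delta|\rceil)\big)$. On $G(\theta')$, estimate (B.7) gives $W_n(\theta')\le C(n/m)^{g^2}e^{L^{2/3}}$. Use this bound, then (B.8) if $n<N$, and finally $\mathbb EW_n(\theta)=1$. We get
$$\mathbb E\left[W_N(\theta)W_N(\theta')\mathbf 1_{G(\theta')}\right]\le Ce^{L^{2/3}}\left(1+(m|\Delta|)^{-g^2}\right).$$
Because $g^2<1$ and $m\Delta_0\ge1$, these pairs contribute at most
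$$Ce^{L^{2/3}}\Delta_0/d=Ce^{L^{2/3}-L^{3/4}/2}\to0.$$
Thus $\mathbb EI^2\le1+o(1)$ and $I\to1$ in $L^2$. This proves (B.6). Taking $g$ of each sign with $|g|>\gamma$ gives (ii). ∎

## References

[ABN] A. E. Allahverdyan, R. Balian, T. M. Nieuwenhuizen, Understanding quantum measurement from the solution of dynamical models, *Phys. Rep.* 525 (2013).

[B] N. Berestycki, An elementary approach to Gaussian multiplicative chaos, *Electron. Commun. Probab.* 22 (2017).

[CMN] R. Chhaibi, T. Madaule, J. Najnudel, On the maximum of the C$\beta$E field, *Duke Math. J.* 167 (2018).

[GS] C. Gupta, A. J. Short, Recurrence time for finite quantum systems, arXiv:2604.14995.

[HMW] P. C. Hemmer, L. C. Maximon, H. Wergeland, Recurrence time of a dynamical system, *Phys. Rev.* 111 (1958), 689.

[K] R. Killip, Gaussian fluctuations for $\beta$ ensembles, *Int. Math. Res. Not.* (2008), arXiv:math/0703140.

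[KN] R. Killip, I. Nenciu, Matrix models for circular ensembles, *Int. Math. Res. Not.* (2004), 2665–2701.

[KO] M. Kotowski, M. Oszmaniec, Tight bounds on recurrence time in closed quantum systems, arXiv:2601.10409.

[L] G. Lambert, Mesoscopic central limit theorem for the circular beta-ensembles and applications, arXiv:1902.06611.

[M] O. Marchal, Matrix models, Toeplitz determinants and recurrence times for powers of random unitary matrices, arXiv:1412.3085.

[NV] J. Najnudel, B. Virág, Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

[P] C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Comm. Math. Phys.* 79 (1981).

[R] C. A. Rogers, The number of lattice points in a set, *Proc. London Math. Soc.* (3) 6 (1956).

[S] A. Södergren, On the Poisson distribution of lengths of lattice vectors in a random lattice, *Math. Z.* 269 (2011).

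[TH] D. A. Trunin, D. A. Huse, Crystalline spectral form factors, arXiv:2512.11054.
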